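# A short proof that progressive distillation reduces sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahi, Liu, Malladi, Risteski and Goel (2024) state that a small student learns sparse parity from two checkpoints of a teacher with far fewer samples than from the final checkpoint alone. We give a short, self-contained proof of both bounds. The upper bound rests on the reflection $x\mapsto-x$, which gives all student neurons the same expected gradient up to sign. The lower bound rests on the fact that a narrow network with spread-out weights is affine on most two-dimensional faces of the cube. Both bounds come out stronger than the original ones.

The reflection also shows that one printed hypothesis of the original theorem is never satisfied, so we prove a repaired statement. The repair bounds the final teacher's outputs. It also clips the student's weights once if the teacher's in-support correlations are unequal. We give the example behind each change.

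## 1 Introduction

In *progressive distillation*, a student is supervised by successive checkpoints of a teacher. In *one-shot distillation*, it sees only the last one. The main theorem of Panigrahi et al. (2024, Theorems 3.2 and B.1), henceforth PLMRG, compares the two on $(d,k)$-sparse parity. The student has width $\tilde m=\tilde\Theta(2^kk)$, and the final teacher has loss $O(d^{-c})$ with $c\ge1$. Progressive distillation is to reach loss $\epsilon$ with probability $1-\delta$ from

$$O\big(k^2\log(d\tilde m/\delta)+2^kk^4d^2\epsilon^{-2}\log(k/\delta)\big)\tag{1}$$

samples, while one-shot distillation needs $\Omega(d^{\min(2c,k-1)})$.

Their argument estimates the teacher's Fourier coefficients at every degree and sums them against those of majority. It then imports a convergence theorem of Barak et al. (2022) and a lower bound of Edelman et al. (2023). Our proof needs none of these. It uses textbook inequalities and two observations.

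1. **An odd teacher acts only through its linear part.** Its higher-degree terms cancel exactly in the student's expected gradient, so the student has only a function of one variable to fit. This takes $O(k^6(d^2+\epsilon^{-2})\log(1/\delta))$ samples, which is within (1), and width $O(k\log(k/\delta))$ suffices.

2. **Spread-out weights cannot express parity.** Parity is orthogonal to affine functions on any face spanned by two in-support coordinates. The lower bound therefore reduces to a variance computation for one neuron. For fixed $k$ it gives $\Omega(d^{1+\min(2c,k-1)}/\tilde m^2)$, with actual samples in place of adversarial gradient noise.

**Related works.** We know of no other proof of the theorem. The closest later work is Gupta and Karmalkar (2025), who distill from random projections of the teacher's hidden layer. They take the second stage from Barak et al. and the lower bound from PLMRG. Our supplementary analysis of the teacher follows their use of Rademacher anti-concentration.

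The plan of one gradient step, a piecewise linear interpolant of parity, and convex optimization is that of Barak et al. Entrywise projection of first-layer weights appears in Abbe, Boix-Adserà and Misiakiewicz (2023); see also Abbe, Cornacchia and Lotfi (2023). Our reflection identity is a form of the folklore fact that the odd part of ReLU is linear. For Gaussian inputs, Ba et al. (2022) show that the first step is nearly rank one, and Dandi et al. (2024) show that one step needs about $d^\ell$ samples at leap index $\ell$. Our lower bound is a Boolean counterpart of the latter that allows teacher error. Local linearity of ReLU networks with spread-out weights is familiar from work on adversarial examples (Bubeck et al., 2021).

**Outline.** Section 2 fixes the training procedure. Section 3 explains the hypotheses and sketches the proof, and Section 4 records its limits. Appendix A has the formal theorem and complete proofs.

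## 2 Preliminaries

As in the analysis of Barak et al., on which PLMRG build, $k\ge2$ is even and $d$ is odd. We take $d\ge2k$. The input $x$ is uniform on $\{\pm1\}^d$, and its label is $y=\chi_S(x)=\prod_{j\in S}x_j$, where $|S|=k$. The hinge loss against supervision $q$ is $L_q(f)=\mathbb E\,(1-f(x)q(x))_+$, and we write $L=L_y$.

**Initialization.** A network of width $m$ is $f(x)=\sum_{i\le m}a_i\sigma(\langle w_i,x\rangle+b_i)$, with $\sigma(z)=z_+$. For $i\le m/2$, draw independently and uniformly

$$w_i\in\{\pm1\}^d,\qquad b_i\in\{l/k:\ l\in\mathbb Z,\ |l|<k\},\qquad a_i\in\{\pm1/m\}.$$

Each of these neurons has a twin with parameters $(w_i,b_i,-a_i)$, so $f\equiv0$ initially.

**Two-stage training.** The first stage is one gradient step on the $w_i$ with a batch of size $B_1$. The hinge is active on every sample. Since $\langle w_i,x\rangle$ is an odd integer, neuron $i$ is active exactly when $\langle w_i,x\rangle>0$. The step is therefore

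$$w_i^{(1)}=\operatorname{clip}_r\big(\rho w_i+\eta\operatorname{sign}(a_i)V_i\big),\qquad V_i=\frac1{B_1}\sum_{t\le B_1}q(x^t)\,x^t\,\mathbf 1\{\langle w_i,x^t\rangle>0\}.\tag{2}$$

Here $\eta$ is the learning rate divided by the width, $\rho$ is the factor left by weight decay, and $\operatorname{clip}_r$ truncates each coordinate to $[-r,r]$. The step analyzed by PLMRG (their Lemma B.2) has $\rho=0$ and $r=\infty$. The second stage runs SGD on the $a_i$, with one fresh sample per step.

**Distillation.** The teacher has width $m$ and is trained on $y$. Let $g$ be its checkpoint after the first stage and $h$ its final checkpoint. The student has width $\tilde m$. Progressive distillation uses $g$ in the first stage and $h$ in the second. One-shot distillation uses $h$ in both. We write $\mathbf c=\mathbb E[g(x)x]$, with entries $c_j$.

## 3 The curriculum for sparse parity

### 3.1 Reflection and its consequences

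**Lemma 3.1 (Reflection).** *If $\rho=0$, the network after step (2) is an odd function, whatever the batch. If the supervision $g$ is odd, then $\mathbb E[V_i\mid w_i]=\mathbf c/2$ for every neuron.*

*Proof.* Twins receive opposite weights, so each pair computes a multiple of $\sigma(z+b)-\sigma(-z+b)$ with $z$ linear in $x$. This is odd. For the second claim, $g(x)x$ takes the same value at $x$ and $-x$, and exactly one of these two points activates the neuron. ∎

The following three points account for the differences between our statement and the printed one.

**(R1) The curriculum hypothesis must concern $\mathbf c$.** The boxed hypothesis of PLMRG's Theorem B.1 asks that $|\mathbb E[g(x)\operatorname{Maj}(x)x_j]|=\Omega(1/k)$ for $j\in S$. The integrand is a product of three odd functions, so its mean is zero. Read literally, the theorem is vacuous.

We use the other conclusion of their Corollary B.6, which their proof sketch also uses: $|c_j|=\Omega(1/k)$ on $S$ and $|c_j|=O(1/(kd))$ off $S$. A weaker form of this gap suffices for us. Proposition A.2 shows that the randomly initialized teacher has that weaker form.

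**(R2) Unequal correlations call for clipping.** Take $S=\{1,2,3,4\}$ and $g=(2x_1+x_2+x_3+x_4)/5$, which has the gap. With exact gradients, $\rho=0$ and $r=\infty$, Lemma 3.1 makes the student a function of $\langle\mathbf c,x\rangle$. It cannot distinguish $(1,-1,-1,x_4,\dots)$ from $(-1,1,1,x_4,\dots)$. These points have opposite labels and fill a quarter of the cube, so $L\ge1/4$ for every second layer.

Clipping once removes this obstruction. It is unnecessary when the $|c_j|$, $j\in S$, are nearly equal. This is the case computed in PLMRG's Lemma B.5, whose proof gives all teacher neurons the same initial signs on $S$. In that case we use their step unchanged.

**(R3) The final checkpoint should take values in $[-1,1]$.** PLMRG's Corollary B.8 deduces small degree-one correlations from small hinge loss. This fails for unrestricted outputs: $2y+\frac1k\sum_{j\in S}x_j$ has zero loss and correlations $1/k$. We therefore truncate $h$ to $[-1,1]$, which cannot increase its loss. Hard labels, which their experiments approximate, are included. For such $h$,

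$$L(h)=\mathbb E|h-y|.\tag{3}$$

### 3.2 The separation in sample complexity

**Theorem 3.2 (Informal version of Theorem A.1).** *Fix $k$, and consider a student of width $\tilde\Theta(2^kk)$. Suppose that $g$ has the gap in (R1) and that $h$ has loss $O(d^{-c})$, with $c\ge1$. For any $\epsilon$ above a constant multiple of that loss, progressive distillation reaches loss $\epsilon$ with $O(d^2+\epsilon^{-2})$ samples. One-shot distillation needs $\tilde\Omega(d^{1+\min(2c,k-1)})$ samples to reach loss $1/2$.*

*Proof sketch.* Under progressive distillation, Lemma 3.1 puts every weight vector near $\pm s/(2k)$, where $s$ is a sign vector supported on $S$. Parity is a triangle wave in $\langle s,x\rangle/(2k)$ with corners on the bias grid. Fitting it is a convex problem.

Under one-shot distillation, sampling noise spreads each weight vector over all $d$ coordinates. Changing two in-support bits then rarely switches any neuron on or off. When none switches, the student is affine on the four resulting points, and its average loss there is at least $1$. ∎

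*Remark.* At $c=1$, the original upper and lower bounds both scale as $d^2$. The extra factor of $d$ gives a separation in this case too, for every $k\ge4$.

## 4 Discussions

**The unclipped student.** We claim no upper bound for an unclipped student whose teacher has unequal correlations. By (R2), the gap alone cannot give one with exact gradients.

**More first-layer steps.** Our lower bound for actual samples concerns the two-stage procedure with one first-layer step. For more steps we have Proposition A.7, which treats hard labels in the adversarial-noise model used by PLMRG. We do not prove a lower bound for many steps of ordinary SGD.

# Appendix

## A Proofs of results in Section 3

> **Gap condition, with constant $K\ge1$.** After multiplication by a positive number, $g$ is odd, $|g|\le1$, and
> $$\min_{j\in S}|c_j|\ge\frac1{Kk^2},\qquad \|\mathbf c_{S^c}\|_2\le\frac K{\sqrt d}.$$

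The rescaling is absorbed into the student's learning rate. The teacher in PLMRG's Corollary B.6 is odd, and it is bounded because its weight vectors have $\ell_1$ norm $O(1)$. Their bounds on $\mathbf c$ therefore imply this condition with $K=O(1)$.

Let $s_j=\operatorname{sign}c_j$ on $S$ and $s_j=0$ elsewhere. We call $g$ *balanced* if, in addition, $\|\mathbf c-\gamma s\|_2\le K/\sqrt d$ for some $\gamma\ge1/(Kk^2)$.

**Theorem A.1 (Sample complexity of the two strategies).** *Let $|h|\le1$ and $L(h)\le\epsilon_T$.*

1. ***Progressive distillation.*** *For each $K$ there is $C$ such that the following holds. Let $g$ satisfy the gap condition, let $\epsilon,\delta\in(0,1/2)$, and suppose*
$$d\ge Ck^4\log(k/\epsilon),\qquad\tilde m\ge Ck\log(k/\delta),\qquad\epsilon_T\le\epsilon/C.$$
*Take $\rho=0$ and $r=1/(2k)$. If $g$ is balanced, one may take $r=\infty$ instead. For suitable learning rates and $B_1$, with probability at least $1-\delta$, the student reaches an iterate $f$ with*
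$$L_h(f)\le\epsilon,\qquad L(f)\le\epsilon+Ck^3\epsilon_T$$
*within $Ck^6(d^2+\epsilon^{-2})\log(1/\delta)$ samples.*

2. ***One-shot distillation.*** *Put $\beta=2\epsilon_T+\binom d{k-1}^{-1/2}$. There is an absolute constant $C$ such that, for all $\rho,\eta,r,B_1$, the student after the first stage satisfies*
$$\mathbb E\inf_{a\in\mathbb R^{\tilde m}}L(f)\ \ge\ 1-C\tilde m\left(\beta\sqrt{\frac{B_1}d}+\sqrt{\frac{\log d}d}+\epsilon_T\right).$$

**Recovering the original bounds.** Part 1 gives (1), since $k^2=O(2^k)$. PLMRG also need $d=\tilde\Omega(k^4)$ and measure the best iterate (their Lemma B.7), and they assume teacher loss $O(\epsilon)$ (their Theorem 3.2).

For part 2, fix $k$ and let $\epsilon_T=O(d^{-c})$ with $c\ge1$. Let $\tilde m=o(\sqrt{d/\log d})$, which includes $\tilde\Theta(2^kk)$. We always have $\inf_aL\le1$, so Markov's inequality applies to $1-\inf_aL$. Reaching loss $1/2$ with constant probability thus requires

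$$B_1=\Omega\big(d/(\tilde m\beta)^2\big)=\Omega\big(d^{1+\min(2c,k-1)}/\tilde m^2\big),$$

however long the second stage runs. This is of larger order than $d^{\min(2c,k-1)}$.

**Notations and standard tools.** Besides the inequalities of Hoeffding, Chernoff and Azuma, we use three facts.

- **(F1)** The average of $B$ i.i.d. vectors of Euclidean norm at most $D$ is within $D(1+\sqrt{2\Lambda})/\sqrt B$ of its mean with probability at least $1-e^{-\Lambda}$. This is McDiarmid's inequality applied to the distance, whose expectation is at most $D/\sqrt B$.

- **(F2)** For $w\ne0$, $b\in\mathbb R$ and $t\ge0$, we have $\Pr(|\langle w,x\rangle+b|\le t)\le(t+2\|w\|_\infty)/\|w\|_2$. Indeed, by the Berry–Esseen theorem, the distribution function of $\langle w,x\rangle/\|w\|_2$ is within $\|w\|_\infty/\|w\|_2$ of the standard normal one.

- **(F3)** Let $\zeta_l$ be the common degree-$l$ Fourier coefficient of majority. Parseval's identity gives $|\zeta_l|\le\binom dl^{-1/2}$. For $w\in\{\pm1\}^d$, writing the indicator as $(1+\operatorname{sign}\langle w,x\rangle)/2$ gives
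$$\mathbb E[y\,x_j\mathbf 1\{\langle w,x\rangle>0\}]=\tfrac12\,\zeta_{|S\triangle\{j\}|}\,\chi_S(w)\,w_j.$$

### A.1 Analysis for the teacher

Like the original theorem, Theorem A.1 takes the properties of both checkpoints as hypotheses, so its proof does not use this subsection. In view of (R1), we check that the gap condition does occur.

**Proposition A.2.** *For each $p\in(0,1)$ there is $K$ such that the following holds. Let $d\ge k^4$ and $m\ge Kk^2$. Train the teacher with $\rho=0$, $r=\infty$, $\eta=1/(k|\zeta_{k-1}|)$ and $B_1\ge Kmd^3\eta^2$. Then $g$ satisfies the gap condition with probability at least $1-p$.*

*Proof.* Oddness is Lemma 3.1. First suppose the gradients are exact, and write

$$g(x)=\frac1m\sum_{i\le m/2}\theta_i(\langle u_i,x\rangle),\qquad\theta_i(z)=\sigma(z+b_i)-\sigma(-z+b_i),$$

where $u_i$ is the new weight of the twin with positive output weight. The slope of $\theta_i$ lies in $[0,2]$, and in $[1,2]$ if $b_i\ge0$.

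For even $k$, the map $w\mapsto\chi_S(w)w$ is an involution of the cube. By (F3), the signs of all the $u_{ij}$ are therefore independent and uniform. Also $|\zeta_{k+1}/\zeta_{k-1}|=(k-1)/(d-k)$ (O'Donnell, 2014, Theorem 5.19). Hence $|u_{ij}|=1/(2k)$ on $S$, $|u_{ij}|\le1/d$ off $S$, and $\|u_i\|_1\le1$.

*Correlations.* Averaging over $x_j$ first gives $c_j=\frac1m\sum_i\kappa_{ij}u_{ij}$, where $\kappa_{ij}$ is an average slope of $\theta_i$. This slope does not depend on the signs in $u_i$, because the law of $\sum_{l\ne j}u_{il}x_l$ does not. Given the biases, each $c_j$ is thus a Rademacher sum. In particular, $\mathbb E\|\mathbf c_{S^c}\|_2^2\le2/(md)$.

Except with probability $e^{-m/16}$, at least $m/8$ pairs have $b_i\ge0$. For $j\in S$, the coefficients of the sum then have $\ell_2$ norm at least $1/(6k\sqrt m)$ and maximum at most $1/(km)$. By (F2) and a union bound,

$$\Pr\Big(\min_{j\in S}|c_j|\le\frac t{k^2\sqrt m}\Big)\le6t+\frac{12k}{\sqrt m}+e^{-m/16}.$$

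*Size.* The contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9) states that $\mathbb E\sup_{z\in A}\sum_i\varepsilon_i\theta_i(z_i)\le2\,\mathbb E\sup_{z\in A}\sum_i\varepsilon_iz_i$ for a bounded set $A$, $2$-Lipschitz $\theta_i$, and independent uniform signs $\varepsilon_i$. Inserting such signs does not change the law of $g$, and $\max|g|=\max g$ by oddness. So

$$\mathbb E\|g\|_\infty\le\frac2m\,\mathbb E\Big\|\sum_i\varepsilon_iu_i\Big\|_1\le\frac2{\sqrt m}.$$

*Sampling.* A finite batch changes $g$ in supremum norm by at most $\eta d/\sqrt{B_1}\le(Kmd)^{-1/2}$ in expectation. By Bessel's inequality, it changes $\mathbf c$ by no more in $\ell_2$ norm.

Take $t=p/24$ and $K$ large, recall that $\sqrt d\ge k^2$, and apply Markov's inequality to the three expectations. With probability at least $1-p$, and with constants depending only on $p$,

$$\|g\|_\infty=O(m^{-1/2}),\qquad\min_{j\in S}|c_j|=\Omega(k^{-2}m^{-1/2}),\qquad\|\mathbf c_{S^c}\|_2=O((md)^{-1/2}).$$

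Now multiply $g$ by a small constant times $\sqrt m$. ∎

### A.2 Analysis for the student

#### A.2.1 Progressive distillation

Implied constants here depend only on $K$. Put $\Lambda=\log(3/\delta)$. Let $\phi(x)\in\mathbb R^{\tilde m}$ be the student's hidden activations after the first stage, and write $f_a=\langle a,\phi\rangle$.

**Lemma A.3 (First stage).** *For suitable $\eta$ and $B_1=O(k^6d^2\Lambda)$, the following holds with probability at least $1-2\delta/3$. We have $\max_x\|\phi(x)\|_2=O(k\sqrt{\tilde m})$, and some $a^*$ with $\|a^*\|_2=O(k^2/\sqrt{\tilde m})$ has $L_h(f_{a^*})\le\epsilon/4$.*

*Proof.* Take $\eta=Kk$, so that every in-support coordinate of $\eta\mathbf c/2$ reaches the clipping level. In the balanced case with $r=\infty$, take $\eta=1/(k\gamma)\le Kk$. Either way,

$$u:=\operatorname{clip}_r(\eta\mathbf c/2)=\frac s{2k}+v,\qquad\|v\|_2=O(k/\sqrt d).$$

Let $\phi_i^*(x)=\sigma(\operatorname{sign}(a_i)\langle u,x\rangle+b_i)$. Given the initialization, the matrix $V$ with rows $V_i$ is an average of i.i.d. matrices of Frobenius norm at most $\sqrt{\tilde md}$. Every row has mean $\mathbf c/2$ by Lemma 3.1. Clipping and $\sigma$ are $1$-Lipschitz, so (F1) gives, with probability at least $1-\delta/3$,

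$$\max_x\|\phi(x)-\phi^*(x)\|_2\le\eta\sqrt d\,\|V-\mathbb EV\|_F=O\big(kd\sqrt{\tilde m\Lambda/B_1}\big).\tag{4}$$

Since $\|u\|_1=O(k)$, this proves the bound on $\phi$ once $B_1\ge d^2\Lambda$.

Next consider the triangle wave

$$\psi(z)=\sigma(\tfrac12-z)+(1-2k)\,\sigma(z+\tfrac12)-4k\sum_{l=1}^{k-1}(-1)^l\sigma(z+\tfrac12-\tfrac lk).$$

It is $3k$-Lipschitz, and $\psi(l/k-1/2)=(-1)^l$ for $0\le l\le k$. Taking $l$ to be the number of $j\in S$ with $x_j=s_j$ shows that $y=\chi_S(s)\,\psi(\langle s,x\rangle/(2k))$.

The biases in $\psi$ lie on the initialization grid because $k$ is even. By Chernoff's bound, with probability at least $1-\delta/3$, every grid value occurs in at least $\tilde m/(8k)$ pairs of twins. Each pair supplies both signs of $u$. Divide each of the $k+1$ coefficients of $2\chi_S(s)\psi$ equally among the matching neurons. This gives $a^*$ with

$$\langle a^*,\phi^*(x)\rangle=2\chi_S(s)\,\psi(\langle u,x\rangle),\qquad\|a^*\|_2^2=O(k^4/\tilde m).$$

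Let $B_1$ be a large constant times $k^6d^2\Lambda$. By (4) and Cauchy–Schwarz,

$$|f_{a^*}(x)-2y|\le\tfrac12+6k|\langle v,x\rangle|\quad\text{for all }x.$$

By Hoeffding's inequality, the right side exceeds $1$ on at most a fraction $2e^{-\Omega(d/k^4)}$ of the cube. On that set the loss is $O(k^3)$. Elsewhere $yf_{a^*}\in[1,3]$, so $1-f_{a^*}h\le f_{a^*}\cdot(y-h)\le3|y-h|$. By (3),

$$L_h(f_{a^*})\le3\epsilon_T+O(k^3)\,e^{-\Omega(d/k^4)}\le\epsilon/4.\qquad∎$$

The second stage is the usual potential argument for convex SGD, stopped at the first success.

**Lemma A.4 (Second stage).** *Suppose $\|\phi(x)\|_2\le G$ for all $x$, $\|a^{(0)}-a^*\|_2\le R$, $RG\ge1$ and $L_h(f_{a^*})\le\epsilon/4$. Run SGD with step size $\eta_2=\epsilon/(288G^2\Lambda)$. With probability at least $1-\delta/3$, within $O(R^2G^2\epsilon^{-2}\Lambda)$ steps it reaches some $a$ with $L_h(f_a)\le\epsilon$ and $\|a-a^*\|_2\le2R$.*

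*Proof.* Let $D_t=\|a^{(t)}-a^*\|_2$. Let $\tau$ be the first time at which $L_h\le\epsilon$ or $D_t>2R$. The stochastic subgradients are unbiased and have norm at most $G$. For $t<\tau$, convexity gives

$$\mathbb E[D_{t+1}^2-D_t^2\mid\text{past}]\le-2\eta_2(\epsilon-\epsilon/4)+\eta_2^2G^2\le-\eta_2\epsilon.$$

So $Z_t=D_{t\wedge\tau}^2+\eta_2\epsilon\,(t\wedge\tau)$ is a supermartingale with $Z_0\le R^2$. Its increments have size at most $4\eta_2RG+\eta_2^2G^2+\eta_2\epsilon\le6\eta_2RG$. Take $T=\lceil3R^2/(\eta_2\epsilon)\rceil\le4R^2/(\eta_2\epsilon)$. Azuma's inequality gives

$$\Pr(Z_T>2R^2)\le\exp\Big(-\frac{R^2}{72\,T\eta_2^2G^2}\Big)\le e^{-\Lambda}.$$

If $Z_T\le2R^2$, then $\tau<T$ and $D_\tau<2R$. The process therefore stopped because $L_h\le\epsilon$. ∎

*Proof of Theorem A.1, part 1.* Since $\|a^{(0)}\|_2=\tilde m^{-1/2}$, Lemma A.3 lets us apply Lemma A.4 with $R=\Theta(k^2/\sqrt{\tilde m})$ and $G=\Theta(k\sqrt{\tilde m})$. The two stages use $O(k^6d^2\Lambda)$ and $O(k^6\epsilon^{-2}\Lambda)$ samples. The resulting $f$ has $L_h(f)\le\epsilon$ and $\|f\|_\infty=O(k^3)$. By (3), $L(f)\le L_h(f)+\|f\|_\infty\,\epsilon_T$. ∎

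#### A.2.2 One-shot distillation

Put $\alpha(w)=\|w\|_\infty/\|w\|_2\le1$, with $\alpha(0)=0$. Implied constants here are absolute.

**Lemma A.5 (Spread-out weights fail).** *Every network satisfies $L(f)\ge1-6\sum_i\alpha(w_i)$, whatever its biases and output weights.*

*Proof.* Fix two coordinates in $S$. Let $Q(x)$ be the four points that agree with $x$ on all other coordinates. By (F2), with probability at least $1-6\sum_i\alpha(w_i)$, every neuron with $w_i\ne0$ has $|\langle w_i,x\rangle+b_i|>4\|w_i\|_\infty$.

In that case no neuron changes state on $Q(x)$, so $f$ is affine there. Then $yf$ averages to zero on $Q(x)$, and the hinge loss averages to at least $1$. Finally, $L(f)$ is the expectation over $x$ of the average loss on $Q(x)$. ∎

**Lemma A.6 (The weights stay spread out).** *With supervision $h$, every neuron satisfies*

$$\mathbb E\,\alpha(w_i^{(1)})=O\big(\beta\sqrt{B_1/d}+\sqrt{(\log d)/d}+\epsilon_T\big).$$

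*Proof.* Clipping can only increase each ratio $|w_j|/\|w\|_\infty$, so it cannot increase $\alpha$. We may thus take $r=\infty$. Condition on the initial weight $w^0$ and on the number $n\le B_1$ of samples that activate the neuron. The new weight is

$$w=\rho w^0+\nu U,\qquad U=\sum_{t\le n}\xi_t,\qquad\xi_t=h(z_t)z_t,$$

where $\nu$ is a scalar and the $z_t$ are i.i.d. uniform on the half-cube $\langle w^0,z\rangle>0$. If $n=0$ or $\nu=0$, then $\alpha(w)\le d^{-1/2}$, so assume neither holds.

Let $\Pi$ be the projection orthogonal to $w^0$. We have $\|w\|_2\ge|\nu|\|\Pi U\|_2$ and $|\rho|\le\|w\|_2/\sqrt d+|\nu|\|U\|_\infty$. Since $\|w\|_\infty\le|\rho|+|\nu|\|U\|_\infty$, it follows that

$$\alpha(w)\le\frac1{\sqrt d}+\frac{2\|U\|_\infty}{\|\Pi U\|_2}.\tag{5}$$

*Numerator.* The half-cube has measure $1/2$. By (3), (F3) and $d\ge2k$, the mean $\mu=\mathbb E\xi_t$ has $\|\mu\|_\infty\le\beta$. Hoeffding's inequality gives $\|U\|_\infty\le n\beta+2\sqrt{n\log d}$, except with probability $2/d$.

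*Denominator.* Reflection gives $\mathbb Ez_tz_t^\top=I$, and hence $\mathbb E\xi_t\xi_t^\top\preceq I$. Write

$$\|\Pi U\|_2^2=nd-Y+X,\qquad Y=\sum_t\big(d-\|\Pi\xi_t\|_2^2\big),\qquad X=\sum_{t\ne t'}\langle\xi_t,\Pi\xi_{t'}\rangle.$$

Each term of $Y$ equals $d(1-h(z_t)^2)+\langle\xi_t,w^0\rangle^2/d$, which is nonnegative. Since $1-h^2\le2|h-y|$, we get $\mathbb EY\le n(4d\epsilon_T+1)$.

Next, $\mathbb EX=n(n-1)\|\Pi\mu\|_2^2\ge0$. Terms of $X$ with disjoint indices are independent, so

$$\operatorname{Var}X\le2n^2\,\mathbb E\langle\xi_1,\Pi\xi_2\rangle^2+4n^3\,\mathbb E\langle\xi_1,\Pi\mu\rangle^2\le2n^2d+4n^3d\beta^2.$$

By the inequalities of Markov and Chebyshev, $Y\le nd/2$ and $X\ge-nd/4$, except with probability $O(\epsilon_T+1/d+n\beta^2/d)$. When both hold, $\|\Pi U\|_2\ge\sqrt{nd}/2$.

Outside the exceptional events, (5) gives $\alpha(w)=O(\beta\sqrt{n/d}+\sqrt{(\log d)/d})$. On them, use $\alpha\le1$. The lemma follows because $\min(1,n\beta^2/d)\le\beta\sqrt{B_1/d}$. ∎

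*Proof of Theorem A.1, part 2.* Lemma A.5 holds for all output weights at once. Take expectations and apply Lemma A.6. ∎

### A.3 Many steps with adversarial gradient noise

PLMRG argue their lower bound in a different model, which permits any number of steps. For completeness we cover that model for hard labels, using the standard statistical query argument (Kearns, 1998; Edelman et al., 2023).

Each of the $P=\tilde m(d+2)$ gradient coordinates has the form $\mathbb E\,F(x,h(x))$, normalized so that $|F|\le1$. Step $t$ receives these values with adversarial error at most $\Delta_t\le1$ and is charged $\Delta_t^{-2}$ samples.

**Proposition A.7.** *Let $S$ be uniformly random. For each $S$, let $h$ be any $\pm1$-valued teacher with $L(h)\le\epsilon_T$. Consider a student with a budget of $N\le(2\epsilon_T)^{-2}$ samples. The errors can be chosen so that it ever reaches $L\le1/4$ with probability at most $4(P+1)N/\binom dk$.*

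*Proof.* Fix the initialization, and write $F(x,\ell)=F_0(x)+\ell F_1(x)$ for $\ell=\pm1$, so that $|F_1|\le1$. Consider the run in which every answer is $\mathbb EF_0$. This run does not depend on $S$.

By (3), the error of an answer is at most $|\mathbb EF_1\chi_S|+\epsilon_T$. The budget forces $\epsilon_T\le\Delta_t/2$. By Parseval's identity, an answer at step $t$ is therefore inadmissible for at most $4\Delta_t^{-2}$ supports. So the whole run is admissible for all but $4PN$ supports.

If $L(f)\le1/4$, then $\mathbb E[\operatorname{sign}(f)\chi_S]\ge1/2$. By Parseval's identity again, each of the at most $N$ iterates achieves this for at most four supports. ∎

For fixed $k$, success with constant probability thus requires $N=\Omega(\min(\epsilon_T^{-2},\,d^{k-1}/\tilde m))$. This implies the bound $\Omega(d^{\min(2c,k-1)}/\tilde m)$ with which PLMRG's proof concludes.
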